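# Separate minimax rates of posterior concentration in spatio-temporal Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian nonparametric inference for a non-stationary spatio-temporal Hawkes process observed through $n$ independent sequences. Miscouridou and Sulem (2026) obtained a single $L_1$ rate for the background rate and the triggering kernel, which is set by the rougher of the two. We give conditions on the prior under which each function is recovered in $L_2$ at its own rate, as though the others were known. They hold for independent Matérn priors with a hyperprior on the variance. In spatial dimension $d\le2$, if the components are positive and have Hölder smoothness $\alpha_j>(d+1)/2$, the posterior of component $j$ concentrates at the rate $n^{-\alpha_j/(2\alpha_j+d+1)}$. These rates are minimax, adaptive and free of logarithmic factors. A piecewise version of the prior attains them in higher dimensions. The results cover multivariate processes and need no condition on the branching ratio.

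## 1 Introduction

A Hawkes process (Hawkes, 1971) describes events that arise either spontaneously, according to a background rate, or in response to earlier events, according to a triggering kernel. Its spatio-temporal version is used for earthquakes, crime and epidemics; see Reinhart (2018) for a review and Liu et al. (2026) for inference with Gaussian process (GP) priors. The two functions have no reason to be equally regular. The background may reflect fine geographical detail, while the kernel, often the object of interest, is smooth.

Posterior contraction in $L_1$ was proved for stationary temporal Hawkes processes by Donnet et al. (2020) and Sulem et al. (2024). For stationary linear temporal processes, Duverger and Rousseau (2026) obtained $L_2$ contraction and a Bernstein–von Mises theorem under random series priors. The work closest to ours is Miscouridou and Sulem (2026), which treats repeated spatio-temporal sequences. Under prior mass and sieve conditions, their main result bounds $\|\mu-\mu_0\|_1+\|g-g_0\|_1$, where $\mu$ is the background and $g$ the kernel. It yields a non-adaptive rate for Matérn priors and an adaptive rate, with logarithmic factors, for squared-exponential priors.

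Frequentist oracle inequalities for temporal Hawkes processes, such as those of Reynaud-Bouret and Schbath (2010), also concern a joint loss. Separate rates for components of different smoothness are known for least squares methods in additive regression (van de Geer and Muro, 2014; Wahl, 2014). Bayesian results for that model, such as Yang and Tokdar (2015), concern the sum of the components.

No bound on a joint loss can beat the minimax rate of the roughest component. Existing theory therefore leaves open whether a rough background spoils the posterior of a smooth kernel, or conversely. The two parameters are not orthogonal, so an error in one does bias the other.

**Contribution.** Our main result, Proposition 2, replaces the joint rate by one rate for each component. Proposition 3 applies it to a Matérn prior that does not depend on the unknown smoothness, and Proposition 4 shows that the rates are minimax. For example, take planar data, a 2-smooth background and a 6-smooth kernel. The rate for the kernel improves from $n^{-2/7}$ in $L_1$ to $n^{-2/5}$ in $L_2$. The separate rates require smoothness above $(d+1)/2$ and kernels that are positive on their range. Without these two conditions, Proposition 1 still gives the joint rate of Miscouridou and Sulem (2026), with their restriction on the branching ratio removed.

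The proof rests on two facts. First, adding an independent Gaussian perturbation changes our prior by a controlled factor, which forces the posterior error to be almost parametric in a weak norm. Second, the part of the information operator that couples different components gains one derivative, so the components interact only through that weak norm. Shifts of Gaussian priors and weak norms are tools from Bernstein–von Mises theory (Castillo, 2012; Castillo and Nickl, 2013). Duverger and Rousseau (2026) analyse the information operator in the stationary temporal case. Here the boundary of the window creates singularities that need a different argument.

Section 2 describes the model and the priors, Section 3 states the results, and Section 4 proves them from lemmas established in the appendices.

## 2 Setup and Methodology

### 2.1 Setup

Fix a spatial dimension $d\ge1$, a number $K\ge1$ of event types, and ranges $0<a,b<1/2$. Put $D=d+1$ and
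$$S=[0,1]^D\times\{1,\dots,K\},\qquad U=(0,a]\times[-b,b]^d\times\{1,\dots,K\}^2 .$$
The first coordinate is time. For $x,y\in S$, the lag $x-y$ is the difference of the positions, labelled by the two types. Integrals include a sum over labels.

The disjoint union $\mathcal X=S\sqcup U$ consists of $K+K^2$ boxes $\mathcal X_j$. The *components* of a function $v$ on $\mathcal X$ are its restrictions $v_j$ to these boxes. We write $v^S,v^U$ for its restrictions to $S,U$, and extend $v^U$ by zero. For a finite configuration $\omega\subset S$ with $|\omega|$ points, set
$$\lambda_v(x)=\lambda_v(x\mid\omega)=v^S(x)+\sum_{y\in\omega}v^U(x-y),\qquad\text{so that}\qquad \|\lambda_v\|_p\le(1+|\omega|)\|v\|_p. \tag{1}$$

**Definition 1.** Let $f=(\mu,g)$ be a bounded non-negative function on $\mathcal X$, with $\mu=f^S$ and $g=f^U$. The Hawkes process with parameter $f$ is the point process $N$ on $S$ with conditional intensity $\lambda_f(x\mid N)$.

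For $K=1$ this is the model of Miscouridou and Sulem (2026), and the components are $\mu$ and $g$. The law $\mathbb P_f$ is given by (Daley and Vere-Jones, 2003, Chapter 7)
$$\mathbb E_fF(N)=\sum_{k\ge0}\frac1{k!}\int_{S^k}F(\omega)p_f(\omega)\,d\omega,\qquad p_f(\omega)=e^{-\int_S\lambda_f}\prod_{x\in\omega}\lambda_f(x).$$
The count $|N|$ is dominated by the value at time one of a birth process with rate $C(1+k)$ in state $k$. Hence all its moments are finite, whatever the value of $\|g\|_1$.

We observe independent copies $\mathbf N=(N^1,\dots,N^n)$ with parameter $f_0$, and abbreviate $\mathbb P_0,\mathbb E_0,p_0,\lambda_0$. The letters $C,c$ denote positive constants that do not depend on $n$ and may change between lines.

### 2.2 Methodology

Let $\Lambda_n(f)=\prod_i(p_f/p_0)(N^i)$. A prior $\Pi$, possibly depending on $n$, has posterior $\Pi(df\mid\mathbf N)\propto\Lambda_n(f)\Pi(df)$.

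Except in Proposition 1, we take $f=\sigma(w)$, where the components $w_j$ are independent with laws $\Pi_j$. The link $\sigma:\mathbb R\to(0,\infty)$ is infinitely differentiable, $\sigma'>0$, and $\sqrt\sigma$ is Lipschitz. The softplus and scaled sigmoid functions qualify.

We divide $\mathcal X$ into *panels* in one of two ways.

* **Whole boxes.** The panels are the boxes $\mathcal X_j$. This corresponds to the usual GP priors.
* **Lattice.** If $qa$ and $qb$ are integers for some integer $q\geq1$, the panels may be taken to be the cubes of the lattice $q^{-1}\mathbb Z^D$. This option is only needed for $d\ge3$.

Let $H^t$ be the direct sum of the $L_2$-Sobolev spaces of order $t$ on the panels. For a fixed $s\ge0$ and a *resolution* $m\ge1$, define
$$\epsilon_m=\sqrt{m^D/n},\qquad \|u\|_{(m)}^2=\|u\|_2^2+m^{-2s}\|u\|_{H^s}^2 .$$
For $0\le t\le s\le R$, the usual interpolation inequalities give
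$$\|u\|_{H^t}\le Cm^t\|u\|_{(m)},\qquad \|u\|_{(m)}\le C\big(\|u\|_2+m^{-R}\|u\|_{H^R}\big), \tag{2}$$
$$\|u\|_\infty\le Cm^{D/2}\|u\|_{(m)}\qquad\text{if }s>D/2. \tag{3}$$
We write $C^\alpha$ for Hölder spaces and $\mathcal N$ for covering numbers.

## 3 Posterior concentration

### 3.1 General results

We begin with the joint rate. For $p\in\{1,2\}$, let $\rho_p(f,f')=\|f^{1/p}-f'^{1/p}\|_p$.

**Assumption 1 (Bounded parameter).** The function $f_0$ is bounded and $\mu_0\ge\underline\mu>0$.

**Proposition 1 (Joint concentration).** *Let Assumption 1 hold and, if $p=2$, let $\inf_Ug_0>0$. Let $\kappa$ be the constant of Lemma 4.1. Suppose that $\bar\varepsilon_n\le\varepsilon_n\to0$, that $n\bar\varepsilon_n^2\to\infty$, and that for some sets $\mathcal F_n$ and positive constants with $c_2>c_1+\kappa$,*
$$\Pi\big(\|f-f_0\|_2\le\bar\varepsilon_n,\ \mu\ge\underline\mu/2\big)\ge e^{-c_1n\bar\varepsilon_n^2},$$
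$$\Pi(\mathcal F_n^c)\le e^{-c_2n\bar\varepsilon_n^2},\qquad \log\mathcal N(c_3\varepsilon_n,\mathcal F_n,\rho_p)\le c_3n\varepsilon_n^2 .$$
*Then $\mathbb E_0\Pi(\rho_p(f,f_0)>L\varepsilon_n\mid\mathbf N)\to0$ for a large enough constant $L$.*

Up to the value of $\kappa$, the case $p=K=1$ contains Proposition 3 of Miscouridou and Sulem (2026), and by (1) also their result in stochastic distance. Their conditions $\|g_0\|_1<1$ and $\varepsilon_n=o((\log n)^{-2})$ are not needed, and prior mass is required on a larger neighbourhood.

We now turn to separate rates. Each component has its own resolution $m_j=m_{j,n}$, and $\bar m=\max_jm_j$. Below, $c_0$ and $C_0$ are fixed positive constants, and each $\Pi_j$ is a law on $H^s(\mathcal X_j)$.

**Assumption 2 (Smoothness).** We have $f_0=\sigma(w_0)$ with $w_{0,j}\in C^\gamma(\mathcal X_j)$ and $\gamma>s>D/2$. The resolutions satisfy $n^{c_0}\le m_j\le n^{1/(2D)-c_0}$. If $d\ge3$ and the panels are whole boxes, we also require $\bar m^{\,d-2}\le n^{-c_0}(\min_jm_j)^d$.

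**Assumption 3 (Prior mass).** For every $j$, $\ \Pi_j\big(\|w_j-w_{0,j}\|_{(m_j)}\le C_0\epsilon_{m_j}\big)\ge e^{-C_0m_j^D}$.

**Assumption 4 (Sieves).** For every $j$ and $m_j\le m\le n^{1/(2D)}$, there is a set $\mathcal W_{j,m}\subset H^s(\mathcal X_j)$ such that
$$\Pi_j(\mathcal W_{j,m}^c)\le e^{-m^D},\qquad \log\mathcal N(C_0\epsilon_m,\mathcal W_{j,m},\|\cdot\|_2)\le C_0m^D,$$
and $\|w_j-w_{0,j}\|_{(m)}\le C_0(\|w_j-w_{0,j}\|_2+\epsilon_m)$ for all $w_j\in\mathcal W_{j,m}$.

**Assumption 5 (Gaussian perturbations).** There is $R>s$ such that, for every $j$ and $1\le m\le n^{1/(2D)}$, some centred Gaussian law $G_{j,m}$ on $H^s(\mathcal X_j)$ satisfies
$$\Pi_j*G_{j,m}\le e^{C_0m^D}\,\Pi_j,\qquad G_{j,m}\big(\|u\|_{(m)}\le C_0\epsilon_m\big)\ge e^{-C_0m^D}.$$
Its reproducing kernel Hilbert space (RKHS) contains every $\varphi\in H^R(\mathcal X_j)$, with norm at most $C_0\sqrt n\,m^{-R}\|\varphi\|_{H^R}$.

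Since $n\epsilon_m^2=m^D$, Assumptions 3 and 4 are versions of the usual conditions for the rate $\epsilon_{m_j}$. Assumption 5 does not involve $f_0$, and it is preserved when $\Pi_j$ is convolved with any other law. Each of these three assumptions concerns one component at a time.

**Proposition 2 (Separate concentration).** *Under Assumptions 2–5, there is a constant $L$ such that, for every $j$,*
$$\mathbb E_0\,\Pi\big(\|f_j-f_{0,j}\|_2>L\epsilon_{m_j}\mid\mathbf N\big)\longrightarrow0 .$$
*If $d\le2$ or the panels form a lattice, then also $\mathbb E_0\Pi\big(|\int(f_j-f_{0,j})|>n^{-1/2+\eta}\mid\mathbf N\big)\to0$ for every $\eta>0$.*

A joint bound gives only $\epsilon_{\bar m}$ for every component. The second statement says that branching ratios are recovered at an almost parametric rate.

### 3.2 Application to Matérn priors and Hölder smooth functions

Fix $\tau>0$ and put $R=\tau+D/2$. A Matérn process of smoothness $\tau$ is a centred stationary GP on $\mathbb R^D$ with spectral density proportional to $(1+|\xi|^2)^{-R}$. Let $Z_j$ consist of independent copies of this process on the panels of $\mathcal X_j$. Our prior is
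$$w_j=\sqrt{V_j}\,Z_j,\qquad (nV_j)^{D/(2R)}\sim\mathrm{Gamma}(2R/D,1), \tag{4}$$
with all $V_j$ and $Z_j$ independent.

Adaptation by scaling a Gaussian prior is well established (Szabó et al., 2013), and Fang and Bhadra (2023) obtain adaptive rates for hierarchical Matérn priors in regression. The dependence on $n$ in (4) is in the spirit of the model weights of Lember and van der Vaart (2007).

For $\alpha=(\alpha_j)_j$ and $r_0>0$, let $\mathcal F(\alpha,r_0)=\{\sigma(w):\|w_j\|_{C^{\alpha_j}}\le r_0\text{ for all }j\}$. Write $\underline\alpha$ and $\bar\alpha$ for the smallest and largest $\alpha_j$.

**Proposition 3 (Matérn covariance kernel).** *Take the prior (4) and let $0<\alpha_j\le\tau$. For a large enough $L$, the following hold uniformly over $f_0\in\mathcal F(\alpha,r_0)$.*

*(i) $\mathbb E_0\Pi\big(\rho_2(f,f_0)>Ln^{-\underline\alpha/(2\underline\alpha+D)}\mid\mathbf N\big)\to0$, and likewise for $\|f-f_0\|_1$.*

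*(ii) Let $\underline\alpha>D/2$. Suppose that $d\le2$, or that the panels form a lattice, or that $(d-2)(2\bar\alpha+D)<d(2\underline\alpha+D)$. Then, for every $j$,*
$$\mathbb E_0\,\Pi\Big(\|f_j-f_{0,j}\|_2>L\,n^{-\frac{\alpha_j}{2\alpha_j+d+1}}\ \Big|\ \mathbf N\Big)\longrightarrow0 .$$

**Proposition 4 (Lower bound).** *For every $j$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat f_j}\ \sup_{f\in\mathcal F(\alpha,r_0)}\mathbb P_f\Big(\|\hat f_j-f_j\|_1\ge c\,n^{-\frac{\alpha_j}{2\alpha_j+d+1}}\Big)>0,$$
*where the infimum is over all estimators. This remains true if the other components are known.*

Uniform posterior concentration yields an estimator with the same rate. The rates in Proposition 3(ii) therefore cannot be improved, in $L_2$ or in $L_1$.

## 4 Proofs

The lemmas stated in this section are proved in Appendix B.

### 4.1 Proof of Proposition 1

We follow the scheme of Ghosal et al. (2000), which needs two lemmas.

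**Lemma 4.1 (Kullback–Leibler).** *Under Assumption 1, there is $\kappa>0$, depending on $f_0$ only through $\underline\mu$ and an upper bound on $f_0$, with the following property. If $\mu\ge\underline\mu/2$ and $\|f-f_0\|_2\le\varepsilon\le1$, then $\mathbb E_0\log(p_0/p_f)\le\kappa\varepsilon^2/2$. For any set $B$ of such $f$,*
$$\mathbb P_0\Big(\int_B\Lambda_n\,d\Pi<\Pi(B)e^{-\kappa n\varepsilon^2}\Big)\le\frac4{\kappa n\varepsilon^2}.$$

**Lemma 4.2 (Tests).** *Let $f_0$ and $p$ be as in Proposition 1. For each $C_1>0$ there is $L$ such that, if $L\varepsilon\le1$ and $\log\mathcal N(C_1\varepsilon,\mathcal F',\rho_p)\le C_1n\varepsilon^2$, some test $\phi$ satisfies*
$$\mathbb E_0\phi\le e^{-C_1n\varepsilon^2},\qquad \sup_{f\in\mathcal F':\ \rho_p(f,f_0)>L\varepsilon}\mathbb E_f(1-\phi)\le e^{-C_1n\varepsilon^2}.$$

By Fubini's theorem, this test satisfies
$$\mathbb E_0\Big[(1-\phi)\int_{(\mathcal F')^c\,\cup\,\{\rho_p(f,f_0)>L\varepsilon\}}\Lambda_n\,d\Pi\Big]\le\Pi\big((\mathcal F')^c\big)+e^{-C_1n\varepsilon^2}. \tag{5}$$
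Take $\mathcal F'=\mathcal F_n$, $\varepsilon=\varepsilon_n$ and $C_1=c_2\vee c_3$. Bounding the denominator of the posterior by Lemma 4.1 gives
$$\mathbb E_0\Pi(\rho_p(f,f_0)>L\varepsilon_n\mid\mathbf N)\le\mathbb E_0\phi+\frac4{\kappa n\bar\varepsilon_n^2}+2e^{(c_1+\kappa-c_2)n\bar\varepsilon_n^2}\to0.\qquad\square$$

### 4.2 Proof of Proposition 2

Rounding each $m_j$ up to a power of two only changes constants. In this proof, all resolutions are powers of two. Let $M$ be the largest one not exceeding $\bar m\log n$. By Assumption 2,
$$M^{D/2}\epsilon_M=M^D/\sqrt n\le n^{-c}\quad\text{for large }n. \tag{6}$$

We work with $z=w-w_0$ and $\ell(z)=\log\Lambda_n(\sigma(w_0+z))$. Accordingly, $\Pi$ and $\Pi_j$ now denote the laws of $z$ and $z_j$, and functions on $\mathcal X_j$ are extended by zero to $\mathcal X$. With $\dot\sigma=\sigma'(w_0)$, the information operator $J$ on $L_2(\mathcal X)$ is defined by
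$$\langle Ju,v\rangle=\mathbb E_0\int_S\frac{\lambda_{\dot\sigma u}(x)\,\lambda_{\dot\sigma v}(x)}{\lambda_0(x)}\,dx .$$

We need three lemmas. The first treats the full model, and also each model in which only one component is unknown.

**Lemma 4.3 (Localisation).** *There is $C_2$ such that the increasing sets $B_m=\{z:\|z\|_{(m)}\le C_2\epsilon_m\}$ have the following property. Let $(\Pi_*,m_*)$ be $(\Pi,\bar m)$ or one of the pairs $(\Pi_j,m_j)$. With probability tending to one,*
$$\int_{B_{m_*}}e^\ell\,d\Pi_*\ge e^{-Cm_*^D},\qquad \int_{B_m^c}e^\ell\,d\Pi_*\le e^{-m^D/2}\quad\text{for all }m_*\le m\le M .$$

**Lemma 4.4 (Likelihood expansion).** *Fix $C_3>0$. With probability tending to one, for all $1\le m\le M$, $\|z\|_{(M)}\le C_3\epsilon_M$ and $\|u\|_{(m)}\le C_3\epsilon_m$,*
$$\big|\ell(z+u)-\ell(z)-\ell(u)+n\langle Jz,u\rangle\big|\le n^{-c}m^D,\qquad |\ell(u)|\le Cm^D\log n .$$

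Call $t$ *admissible* if $1\le t\le D/2$ and, when the panels are whole boxes, $t<3/2$.

**Lemma 4.5 (Information operator).** *The operator $J$ is bounded and self-adjoint on $L_2$, with a bounded inverse. It can be written as $Ju=\chi u+\mathcal Ku$, where $\chi$ is a function. For admissible $t$, the maps $\mathcal K:H^{t-1}\to H^t$ and $J^{-1}:H^t\to H^t$ are bounded.*

We work on the events of Lemmas 4.3 and 4.4, with $C_3$ large. Since $M/\bar m\to\infty$, Lemma 4.3 gives $\Pi(B_M\mid\mathbf N)\to1$.

**Step 1: the error is small in a weak norm.** Let $G_m=\bigotimes_jG_{j,m}$ and
$$\Psi_m(z)=\int e^{\ell(z+u)-\ell(z)}\,G_m(du).$$
By Assumption 5,
$$\int\Psi_m(z)\,\Pi(dz\mid\mathbf N)=\frac{\int e^\ell\,d(\Pi*G_m)}{\int e^\ell\,d\Pi}\le e^{Cm^D}.$$
There are $O(\log n)$ resolutions. By Markov's inequality, the set
$$\mathcal E=\{z\in B_M:\ \Psi_m(z)\le ne^{Cm^D}\text{ for all }1\le m\le M\}$$
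has posterior probability tending to one.

Fix $z\in\mathcal E$, a resolution $m\le M$, and $\varphi$ with $\|\varphi\|_2+m^{-R}\|\varphi\|_{H^R}\le\epsilon_m$. Then $\|\varphi\|_{(m)}\le C\epsilon_m$ by (2), and the RKHS norm of $\varphi$ for $G_m$ satisfies $\|\varphi\|_{G_m}^2\le Cm^D$. Put
$$A=\{\xi:\ \|\xi\|_{(m)}\le C\epsilon_m,\ \langle Jz,\xi\rangle\le0\}.$$
By symmetry and Assumption 5, $G_m(A)\ge\frac12e^{-Cm^D}$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$G_m(A-\varphi)\ge G_m(A)^2e^{-\|\varphi\|_{G_m}^2}\ge e^{-Cm^D}.$$
For $u\in A-\varphi$, Lemma 4.4 gives $\ell(z+u)-\ell(z)\ge n\langle Jz,\varphi\rangle-Cm^D\log n$. Comparing the resulting lower bound on $\Psi_m(z)$ with its upper bound, we get $n\langle Jz,\varphi\rangle\le Cm^D\log n$. By homogeneity,
$$|\langle Jz,\varphi\rangle|\le C\epsilon_m\log n\,\big(\|\varphi\|_2+m^{-R}\|\varphi\|_{H^R}\big)\qquad(\varphi\in H^R,\ 1\le m\le M). \tag{7}$$

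Now let $t$ be admissible and $\varphi\in H^t$. Extend $\varphi$ from each panel to $\mathbb R^D$ and split its Fourier transform into dyadic shells. This gives $\varphi=\sum_{m\le M}\varphi_m+\varphi_\infty$ with
$$\|\varphi_m\|_2+m^{-R}\|\varphi_m\|_{H^R}\le Cm^{-t}\|\varphi\|_{H^t},\qquad\|\varphi_\infty\|_2\le CM^{-t}\|\varphi\|_{H^t}.$$
Apply (7) to each $\varphi_m$, and use $\|Jz\|_2\le C\epsilon_M$ for $\varphi_\infty$. Since $t\le D/2$,
$$|\langle Jz,\varphi\rangle|\le C(\log n)^2\,n^{-1/2}M^{D/2-t}\,\|\varphi\|_{H^t}\qquad(z\in\mathcal E). \tag{8}$$

**Step 2: the components decouple.** Fix $j$. For $z\in\mathcal E$, let $\zeta=Pz$, where $P$ is multiplication by the indicator of $\mathcal X\setminus\mathcal X_j$. Let $m_j\le m\le M$, and let $h\in B_m$ be any function supported on $\mathcal X_j$. Since $P(\chi h)=0$,
$$\langle J\zeta,h\rangle=\langle z,P\mathcal Kh\rangle=\langle Jz,\,J^{-1}P\mathcal Kh\rangle .$$
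By Lemma 4.5 and (2), $\|J^{-1}P\mathcal Kh\|_{H^t}\le C\|h\|_{H^{t-1}}\le Cm^{t-1}\epsilon_m$. Hence (8) gives
$$n|\langle J\zeta,h\rangle|\le Cm^D\,\frac{(\log n)^2}{m}\Big(\frac Mm\Big)^{D/2-t}.$$
For lattice panels, or for $d=1$, take $t=D/2$. Otherwise take $t=3/2-\eta$ with $\eta>0$ small. In that case,
$$m^{-1}(M/m)^{D/2-t}=(M^{d-2}/m^d)^{1/2}(M/m)^\eta,$$
which is at most a negative power of $n$ by Assumption 2. In all cases, for large $n$,
$$n|\langle J\zeta,h\rangle|\le n^{-c}m^D\quad\text{for all }m_j\le m\le M\text{ and all }h\in B_m\text{ supported on }\mathcal X_j. \tag{9}$$

**Step 3: comparison with the model in which the other components are known.** With posterior probability tending to one, $\zeta$ belongs to $B_M$ and satisfies (9). This is a condition on $\zeta$ alone. For such $\zeta$, and for $m,h$ as in (9), Lemma 4.4 yields
$$|\ell(\zeta+h)-\ell(\zeta)-\ell(h)|\le2n^{-c}m^D. \tag{10}$$
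The prior is a product, so the posterior law of $z_j$ given $\zeta$ is proportional to $e^{\ell(\zeta+h)-\ell(\zeta)}\Pi_j(dh)$. We apply (10) on $B_{m_j}$ in the denominator and on each shell $B_{2m}\setminus B_m$ in the numerator. For a power of two $L'$, Lemma 4.3 then gives
$$\Pi\big(z_j\in B_M\setminus B_{L'm_j}\mid\zeta,\mathbf N\big)\le\frac{\sum_{L'm_j\le m<M}e^{2n^{-c}(2m)^D}\int_{B_m^c}e^\ell d\Pi_j}{e^{-2n^{-c}m_j^D}\int_{B_{m_j}}e^\ell d\Pi_j}\le e^{Cm_j^D}\sum_{m\ge L'm_j}e^{-m^D/4}.$$
This tends to zero if $L'$ is a large constant. Thus $\|z_j\|_2\le C\epsilon_{m_j}$ with posterior probability tending to one. On $B_M$ we have $\|z\|_\infty\le1$ by (3) and (6), so $\|f_j-f_{0,j}\|_2\le C\|z_j\|_2$. This proves the first statement.

For the second, Taylor's formula on $B_M$ gives
$$\int(f_j-f_{0,j})=\big\langle Jz,\,J^{-1}(\dot\sigma1_{\mathcal X_j})\big\rangle+O(\epsilon_M^2),$$
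and $\epsilon_M^2=o(n^{-1/2})$ by (6). Apply (8) and Lemma 4.5, noting that $t$ can now be taken arbitrarily close to $D/2$. $\square$

### 4.3 Proof of Proposition 3

Put $m_j=n^{1/(2\alpha_j+D)}$, so that $\epsilon_{m_j}=n^{-\alpha_j/(2\alpha_j+D)}$. We verify Assumptions 3–5 for any $0\le s<\underline\alpha$, dropping the index $j$ from $w,V,Z$.

The RKHS of $Z$ is $H^R$, with an equivalent norm, and
$$\mathbb P(\|Z\|_\infty\le m^{-\tau})\ge e^{-Cm^D}\qquad(m\ge1); \tag{11}$$
see van der Vaart and van Zanten (2011, Section 4.1 and Lemma 3). Lemma A.1 gives the analogous bound for $\|\cdot\|_{(m)}$.

Let $\theta=D/(2R)<1$ and $v_m=m^{2R}/n$, so that $\sqrt{v_m}=\epsilon_mm^\tau$ and $(nv_m)^\theta=m^D$. The density of $V$ is proportional to $e^{-(nv)^\theta}$. For a large $C$ and all $m\ge1$, the Gamma law gives
$$\mathbb P(V>Cv_m)\le\tfrac12e^{-m^D},\qquad\mathbb P(v_m\le V\le2v_m)\ge e^{-Cm^D}. \tag{12}$$
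Extend $w_0$ to a compactly supported $C^{\alpha_j}$ function, and let $\varphi_m$ be its image under a smooth low-pass filter at frequency $m$. For $m\ge m_j$ we have $m^{-\alpha_j}\le\epsilon_m$. Since $s<\alpha_j<R$, it follows that
$$\|\varphi_m-w_0\|_\infty+\|\varphi_m-w_0\|_{(m)}+m^{-R}\|\varphi_m\|_{H^R}\le C\epsilon_m. \tag{13}$$

*Gaussian perturbations.* Let $G_{j,m}$ be the law of $\sqrt{v_m}Z$. Its RKHS norm is as required, and the small ball bound follows from Lemma A.1. The convolution $\Pi_j*G_{j,m}$ is the law of $\sqrt{V+v_m}\,Z$. For $v>v_m$, subadditivity gives $(nv)^\theta\le(n(v-v_m))^\theta+m^D$. So the density of $V+v_m$ is at most $e^{m^D}$ times that of $V$, which proves Assumption 5.

*Prior mass.* Condition on $V\in[v_m,2v_m]$. By (13), the squared RKHS norm of $\varphi_m$ for $\sqrt VZ$ is at most $Cm^D$. By the Cameron–Martin formula, shifting a symmetric set by $\varphi_m$ therefore reduces its probability by a factor of at most $e^{Cm^D}$. With (12), (13) and Lemma A.1, this proves Assumption 3. Using (11) instead, we get
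$$\Pi_j(\|w-w_0\|_\infty\le C\epsilon_m)\ge e^{-Cm^D}\qquad(m\ge m_j). \tag{14}$$

*Sieves.* Borell's inequality (Ghosal and van der Vaart, 2017, Chapter 11) states that
$$\mathbb P(Z\in A+r\mathbb H_1)\ge\Phi\big(\Phi^{-1}(\mathbb P(Z\in A))+r\big),$$
where $\mathbb H_1$ is the unit ball of the RKHS and $\Phi$ is the standard normal distribution function. Take for $A$ the ball in Lemma A.1, and take $r=Cm^{D/2}$. Together with (12), this shows that for a large $C$ the set
$$\mathcal W_{j,m}=\{\varphi+\xi:\ \|\varphi\|_{H^R}\le C\epsilon_mm^R,\ \|\xi\|_{(m)}\le C\epsilon_m\}$$
has prior probability at least $1-e^{-m^D}$.

The unit ball of $H^R$ has $L_2$-entropy at most $Cm^D$ at radius $m^{-R}$ (Birman and Solomjak, 1967), which gives the covering bound. For $w=\varphi+\xi\in\mathcal W_{j,m}$, (2) and (13) give
$$\|w-w_0\|_{(m)}\le\|\varphi-\varphi_m\|_{(m)}+C\epsilon_m\le C(\|\varphi-\varphi_m\|_2+\epsilon_m)\le C(\|w-w_0\|_2+\epsilon_m).$$
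This proves Assumption 4.

For (i), take $s=0$ and apply Proposition 1 with $p=2$, $\bar\varepsilon_n=C\epsilon_{\bar m}$, $\varepsilon_n=\epsilon_{L'\bar m}$ and $\mathcal F_n=\sigma(\prod_j\mathcal W_{j,L'\bar m})$, where $L'$ is large. The prior mass condition follows from (14). The entropy condition holds because $\sqrt\sigma$ is Lipschitz. The $L_1$ statement follows from $\rho_1(f,f_0)\le C\rho_2(f,f_0)+\rho_2(f,f_0)^2$.

For (ii), take $D/2<s<\gamma=\underline\alpha$. Assumption 2 then holds, and Proposition 2 applies. All constants in the proofs depend on $w_0$ only through $\alpha$ and $r_0$, which gives uniformity. $\square$

### 4.4 Proof of Proposition 4

Set the other components of $w$ to zero and let $m=n^{1/(2\alpha_j+D)}$. Place order $m^D$ disjoint smooth bumps in $\mathcal X_j$, of width $1/m$ and height $\eta m^{-\alpha_j}$. For small $\eta$, every sum $w_j$ of a subset of them has $C^{\alpha_j}$ norm at most $r_0$.

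By the Varshamov–Gilbert bound, there are $e^{cm^D}$ such sums whose images under $\sigma$ are at mutual $L_1$-distance at least $c\eta m^{-\alpha_j}$. By Lemma 4.1, the Kullback–Leibler divergences between the corresponding laws of $\mathbf N$ are at most $Cn\eta^2m^{-2\alpha_j}=C\eta^2m^D$. For small $\eta$, Fano's inequality gives the claim (Tsybakov, 2009, Chapter 2). $\square$

## 5 Conclusion

A single hierarchical Matérn prior recovers every background rate and every triggering kernel at the minimax rate for its own smoothness. Under the conditions of Proposition 3(ii), not knowing the other components costs only a constant factor.

We have not obtained separate rates when a component has smoothness at most $(d+1)/2$, where (6) fails, or when a kernel vanishes on part of its range. Nor have we verified Assumption 5 for fixed-variance or squared-exponential priors. For $d\ge3$, we do not know whether the restriction on $\bar\alpha$ for whole-box priors is necessary.

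## A Technical lemmas

### A.1 A small ball bound

**Lemma A.1.** *Let $Z$ be one of the processes $Z_j$ and let $0\le s<\tau$. Then $Z\in H^s$ almost surely, and $\mathbb P(\|Z\|_{(m)}\le Cm^{-\tau})\ge e^{-Cm^D}$ for all $m\ge1$.*

*Proof.* Let $e_1\ge e_2\ge\cdots$ be the singular values of the embedding of the RKHS into $(H^s,\|\cdot\|_{(m)})$. Extending functions from each panel to a torus and truncating their Fourier series shows that
$$e_k\le Ck^{-R/D}\big(1+m^{-s}k^{s/D}\big).$$
These numbers are square summable. So $Z\in H^s$ and $\|Z\|_{(m)}^2=\sum_ke_k^2\xi_k^2$, with independent standard normal $\xi_k$.

Let $k_0=\lceil m^D\rceil$. The sum over $k>k_0$ has mean at most $Cm^{-2\tau}$, so it is at most $2Cm^{-2\tau}$ with probability at least $1/2$. The sum over $k\le k_0$ is at most $Cm^{-2\tau}$ if $|\xi_k|\le(k/k_0)^{R/D}$ for all these $k$. This independent event has probability at least $c^{k_0}(k_0!/k_0^{k_0})^{R/D}\ge e^{-Ck_0}$. $\square$

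### A.2 Piecewise smooth kernels

In the rest of Appendix A, $\gamma>1$ is not an integer. This can be arranged in Assumption 2 by decreasing $\gamma$. Types only add finite sums and are unaffected by the changes of variables below, so we omit them.

Consider points $x_0,x_1,\ldots\in\mathbb R^D$ with coordinates $x_{l,i}$. A *wall* is a hyperplane $\{x_{l,i}=c\}$ or $\{x_{l,i}-x_{l',i}=c\}$ with $c\in\mathbb Z+a\mathbb Z+b\mathbb Z$. Finitely many walls cut a product of boxes into convex *cells*. A function is *piecewise* $C^\gamma$, or piecewise $H^t$, if for some such partition it has a finite norm of that kind on every cell. For a function of one point, the cells are boxes and we call the partition a *grid*.

**Lemma A.2.** *(i) If $F(\mathbf x,y)$ is piecewise $C^\gamma$, where $\mathbf x$ is a tuple of points, then so is $\int F(\mathbf x,y)\,dy$.*

*(ii) Let $F(x,y)$ be a piecewise $C^\gamma$ function of two points and let $1\le t<\gamma$. For every grid there is a second grid such that $h\mapsto\int F(\cdot,y)h(y)\,dy$ is bounded from piecewise $H^{t-1}$ on the first to piecewise $H^t$ on the second.*

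*Proof.* The walls involving $y_i$ have the form $y_i=c$ or $y_i=x_{l,i}+c$. Add walls in $\mathbf x$ so that these breakpoints keep a fixed order on each cell. On such a cell, the domain of $y$ splits into boxes $\mathsf B(\mathbf x)$ whose edges join consecutive breakpoints. The function $F$ is $C^\gamma$ on each set $\{(\mathbf x,y):y\in\mathsf B(\mathbf x)\}$. Parametrising $\mathsf B(\mathbf x)$ affinely by the unit cube proves (i).

For (ii), include the walls of the given grid among the breakpoints. It suffices to treat $\int_{\mathsf B(x)}F(x,y)h(y)\,dy$, where $\mathsf B(x)$ stays in one box of that grid. By density, we may take $h$ smooth on this box.

Consider more generally operators $\mathcal V$ of this form with a kernel in $C^{\gamma'}$, in which some coordinates are *frozen*: $y_i$ is set to $x_i+c$ instead of being integrated. We claim that $\mathcal V$ is bounded on $H^{t'}$ for $0\le t'<\gamma'$.

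For $t'=0$, this follows from the Cauchy–Schwarz inequality. Next, let $\Delta_{i,e}$ be the increment of size $e$ in coordinate $i$. Moving $x_i$ changes the kernel, and either the endpoints of an integral or a frozen coordinate. Hence
$$\|\Delta_{i,e}\mathcal Vh\|_2\le Ce^{\gamma'\wedge1}\|h\|_2+C\|\Delta_{i,e}h\|_2 .$$
For $0<t'<1$, the squared $H^{t'}$ norm on a box is equivalent to $\|h\|_2^2+\sum_i\int_0^1\|\Delta_{i,e}h\|_2^2\,e^{-1-2t'}de$. This proves the claim in that range.

By Leibniz's rule, $\partial_i\mathcal Vh$ is a sum of operators of the same kind, with kernels in $C^{\gamma'-1}$, applied to $h$. If coordinate $i$ is frozen, there is also the term $\mathcal V\partial_ih$. The claim follows by induction on $\lfloor t'\rfloor$.

In (ii) no coordinate is frozen, so the first derivatives do not involve $\partial_ih$. The claim with $t'=t-1<\gamma-1$ completes the proof. $\square$

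### A.3 Weighted moment densities

For $r\in\{0,1,2\}$ and $\mathbf x=(x_0,\dots,x_r)\in S^{r+1}$, define
$$A_r(\mathbf x)=\sum_{k\ge0}\frac1{k!}\int_{S^k}\frac{p_0(\omega)}{\lambda_0(x_0\mid\omega)}\,d\xi,\qquad\omega=\{x_1,\dots,x_r,\xi_1,\dots,\xi_k\}. \tag{15}$$
Thus $A_r(x_0,\cdot)$ is the $r$-th factorial moment density of $N$, weighted by $1/\lambda_0(x_0)$.

**Lemma A.3.** *Under Assumption 2, $A_r$ is bounded and piecewise $C^\gamma$. It is continuous at every $\mathbf x$ for which no lag $x_l-x_{l'}$, $l\ne l'$, lies on $\partial U$.*

*Proof.* We have $p_0(\omega)=e^{-\int\mu_0}\prod_{y\in\omega}\lambda_0(y)e^{-\bar g(y)}$, where $\bar g(y)=\int_{U\cap(S-y)}g_0$. Put $b_1=a$ and $b_i=b$ for $i\ge2$. The function $\bar g$ is continuous, and it is $C^\gamma$ on the cells cut by the walls $y_i\in\{0,1\}+b_i\mathbb Z$.

**Step 1: inserting points.** Suppose that the points of $\omega$ have distinct times and that $|\omega'|\le l$. We claim that
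$$p_0(\omega\cup\omega')\le(2+|\omega|)^{C_l}\,p_0(\omega). \tag{16}$$
Each new point contributes a factor of at most $C(1+l+|\omega|)$. The factor of an old point $y$ is multiplied by at most $1+Cl/\lambda_0(y\mid\omega)$.

Split $S$ into finitely many cubes of side at most $a\wedge b$. Since $f_0\ge c$, the $i$-th point of $\omega$ in a cube, in order of time, has $\lambda_0\ge ci$. The product of the multipliers over a cube is therefore at most $\exp(Cl\sum_{i\le|\omega|}1/i)$. This proves (16).

Since $|N|$ has all moments, (16) bounds the integrand in (15) by a summable and integrable function of $\xi$ alone. Boundedness follows, and dominated convergence gives the stated continuity.

**Step 2: a change of variables that fixes the discontinuities.** Cut $S^{r+1}$ by the walls $x_{l,i}\in\{0,1\}+b_i\mathbb Z$ and $x_{l,i}-x_{l',i}\in b_i\mathbb Z$. Fix a cell $\mathcal C$ and a point $\mathbf x^*\in\mathcal C$. As $\mathbf x$ ranges over $\mathcal C$, the knots $\{0,1,x_{0,i},\dots,x_{r,i}\}+b_i\mathbb Z$ keep their order.

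Let $\psi_{\mathbf x}$ act on coordinate $i$ by sending each knot of $\mathbf x^*$ to the corresponding knot of $\mathbf x$, and interpolating linearly. In each coordinate this map is increasing, fixes $0$ and $1$, and commutes with translation by $b_i$. It therefore maps $S$ onto itself and preserves the cells of $\bar g$. It also satisfies
$$\psi_{\mathbf x}(x^*_l)=x_l,\qquad \psi_{\mathbf x}(y)-\psi_{\mathbf x}(y')\in U\iff y-y'\in U. \tag{17}$$
Moreover, $\psi_{\mathbf x}(y)$ and its slopes are affine in $\mathbf x$, with coefficients bounded uniformly in $y\in S$.

Substitute $\psi_{\mathbf x}(\xi_l)$ for each $\xi_l$ in (15). The $k$-th term becomes
$$\frac1{k!}\int_{S^k}\Theta(\mathbf x,\xi)\,\mathcal J(\mathbf x,\xi)\,d\xi,\qquad\mathcal J=\prod_{l\le k}\det\psi_{\mathbf x}'(\xi_l),$$
where $\Theta$ is the transformed integrand. By (17), the set of terms that appear in each intensity no longer depends on $\mathbf x$. Each intensity is thus a constant times an average of functions of $\mathbf x$ that are bounded in $C^\gamma(\mathcal C)$ and bounded below by $c$. Consequently, uniformly in $\xi$,
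$$\|\nabla_{\mathbf x}\log\Theta\|_{C^{\gamma-1}(\mathcal C)}\le C(1+k). \tag{18}$$

**Step 3: summing the series.** For a multi-index $\nu$, the derivative $\partial_{\mathbf x}^\nu\mathcal J$ is a sum of at most $(1+k)^{|\nu|}$ products. In each product, at most $|\nu|$ factors are differentiated, and these are bounded. Use (16) to remove the corresponding points, and $x_1,\dots,x_r$, from $p_0$. Then undo the substitution for the other points. For $|\nu|\le\lceil\gamma\rceil$, this gives
$$\sup_{\mathbf x\in\mathcal C}\ \frac1{k!}\int\Theta\,|\partial^\nu\mathcal J|\,d\xi\le(2+k)^C\,\mathbb P_0\big(|N|\ge k-\lceil\gamma\rceil\big). \tag{19}$$

A derivative of $\Theta\mathcal J$ of order at most $\lfloor\gamma\rfloor$ is a finite sum of terms $E\,\Theta\,\partial^\nu\mathcal J$, where $E$ is a polynomial in the derivatives of $\log\Theta$. By (18), the $C^{\gamma-\lfloor\gamma\rfloor}$ norm of $E$ is at most $(2+k)^C$, uniformly in $\xi$. Also,
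$$|\nabla(\Theta\,\partial^\nu\mathcal J)|\le C(1+k)\,\Theta\,\big(|\partial^\nu\mathcal J|+|\nabla\partial^\nu\mathcal J|\big).$$
Integrating along segments of $\mathcal C$ shows that $\mathbf x\mapsto\Theta\,\partial^\nu\mathcal J$ is Lipschitz with values in $L_1(d\xi/k!)$, with a constant of the form (19).

The $C^\gamma(\mathcal C)$ norm of the $k$-th term of (15) is therefore at most $(2+k)^C\,\mathbb P_0(|N|\ge k-\lceil\gamma\rceil)$. This is summable in $k$. $\square$

## B Proofs of other results

### B.1 Proof of Lemma 4.1

We have
$$\log\frac{p_0}{p_f}(N)=\int_S\log\frac{\lambda_0}{\lambda_f}\,(dN-\lambda_0\,dx)+\int_S\Big(\lambda_0\log\frac{\lambda_0}{\lambda_f}-\lambda_0+\lambda_f\Big)dx .$$
The second integrand lies between $0$ and $(\lambda_f-\lambda_0)^2/\lambda_f$. By (1), its integral is at most $C(1+|N|)^2\varepsilon^2$. The first term is centred. Since both intensities are at least $\underline\mu/2$, its variance is
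$$\mathbb E_0\int\lambda_0\log^2(\lambda_0/\lambda_f)\le C\varepsilon^2\,\mathbb E_0(1+|N|)^3 .$$
For a suitable $\kappa$, the log-ratio thus has mean at most $\kappa\varepsilon^2/2$ and second moment at most $\kappa\varepsilon^2$. The same bounds hold for its average over $\Pi(\cdot\mid B)$. Jensen's inequality and Chebyshev's inequality give the last claim. $\square$

### B.2 Proof of Lemma 4.2

We use only the first two events of each sequence. Stopping at the second event is an idea from the proof of Proposition 3 in Miscouridou and Sulem (2026).

For probability laws with densities $r,r'$, let $\mathsf h_p=\|r^{1/p}-r'^{1/p}\|_p$. Let $\mathsf Q_f$ be the law of the first two events, with a cemetery state for missing events. We show that
$$\mathsf h_p(\mathsf Q_f,\mathsf Q_{f'})\le C\rho_p(f,f'),\qquad \mathsf h_p(\mathsf Q_f,\mathsf Q_{f_0})\ge c\,\big(\rho_p(f,f_0)\wedge1\big). \tag{20}$$

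**Step 1: one event.** Let $T_\lambda$ be the law of the earliest point of a Poisson process on $S$ with intensity $\lambda$. Its density at a point $x$ with time $t$ is $\lambda(x)\bar F_\lambda(t)$, where $\bar F_\lambda(t)$ is the probability of no point before $t$. We have
$$\mathsf h_p(T_\lambda,T_{\lambda'})\le2\|\lambda^{1/p}-\lambda'^{1/p}\|_p, \tag{21}$$
because this bound holds for the full Poisson laws. For $p=1$ it follows by coupling. For $p=2$ it follows because their affinity is $\exp(-\frac12\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2)$.

Conversely, the triangle inequality gives $|\bar F_\lambda^{1/p}-\bar F_{\lambda'}^{1/p}|\le\mathsf h_p(T_\lambda,T_{\lambda'})$. If $\int\lambda'\le C$ and this distance is small, both survival functions are bounded below. Dividing the densities by them gives
$$\mathsf h_p(T_\lambda,T_{\lambda'})\ge c\,\big(\|\lambda^{1/p}-\lambda'^{1/p}\|_p\wedge1\big)\qquad\text{whenever }\textstyle\int\lambda'\le C. \tag{22}$$

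**Step 2: two events.** The first event has law $T_\mu$. Given that it equals $y$, the second has law $T_{f,y}:=T_\lambda$, where $\lambda$ equals $\mu+g(\cdot-y)$ after the time of $y$ and vanishes before. Put
$$\delta=\mathsf h_p(\mathsf Q_f,\mathsf Q_{f'}),\qquad\delta_1=\mathsf h_p(T_\mu,T_{\mu'}),\qquad\delta_2^p=\int_S\mathsf h_p(T_{f,y},T_{f',y})^p\,T_{\mu'}(dy).$$
Taking marginals gives $\delta_1\le\delta$. Comparing both laws with $T_{\mu'}(dy)T_{f,y}(dx)$ gives $|\delta-\delta_2|\le\delta_1$. The upper bound in (20) now follows from (21) and
$$|(u+v)^{1/p}-(u'+v')^{1/p}|\le|u^{1/p}-u'^{1/p}|+|v^{1/p}-v'^{1/p}|. \tag{23}$$

For the lower bound, let $f'=f_0$ and suppose that $\delta$ is small. By (22), $\|\mu^{1/p}-\mu_0^{1/p}\|_p\le C\delta$. Let $S'=[0,1-a]\times[b,1-b]^d$. For each type, $T_{\mu_0}$ gives mass at least $c$ to points of that type with position in $S'$. Since $\delta_2\le2\delta$, one such point $y$ satisfies $\mathsf h_p(T_{f,y},T_{f_0,y})\le C\delta$. By (22) and (23),
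$$\big\|(\mu_0+g(\cdot-y))^{1/p}-(\mu_0+g_0(\cdot-y))^{1/p}\big\|_p\le C\delta .$$
The function inside the norm is at least $c|g^{1/p}-g_0^{1/p}|(\cdot-y)$ in absolute value; for $p=2$ this uses $\inf g_0>0$. The whole triggering range of $y$ lies in $S$. Summing over the types of $y$ proves (20).

**Step 3: the test.** We use the Le Cam–Birgé theorem (Ghosal et al., 2000, Section 7). A law can be tested against a convex set at $\mathsf h_2$-distance at least $\eta$, from $n$ observations, with both errors at most $e^{-n\eta^2/2}$. Note that $\mathsf h_p$-balls are convex and that $\mathsf h_1\le2\mathsf h_2$.

Cover $\mathcal F'$ by $\rho_p$-balls of radius $C_1\varepsilon$, and keep those that meet $\{\rho_p(f,f_0)>L\varepsilon\}$. By (20), for large $L$, the image of each lies in an $\mathsf h_p$-ball at $\mathsf h_2$-distance at least $cL\varepsilon$ from $\mathsf Q_{f_0}$. The maximum of the corresponding tests has both errors at most $e^{(C_1-c^2L^2/2)n\varepsilon^2}$. Taking $L$ large finishes the proof. $\square$

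### B.3 Proof of Lemma 4.3

By (3) and (6), $\|z\|_\infty\to0$ uniformly on $B_{m_*}$. On this set, $f=\sigma(w_0+z)$ therefore satisfies $\mu\ge\underline\mu/2$ and $\|f-f_0\|_2\le C\epsilon_{m_*}$. For large $C_2$, the first bound follows from Assumption 3 and Lemma 4.1.

For the second, let $\mathcal F'$ consist of the functions $\sigma(w)$ whose unknown components lie in the sets $\mathcal W_{j,m}$ and whose other components equal those of $w_0$. Since $\sqrt\sigma$ is Lipschitz, Lemma 4.2 applies with $p=2$, $\varepsilon=\epsilon_m$ and some $C_1\ge1$.

Suppose that $f=\sigma(w_0+z)\in\mathcal F'$ and $\rho_2(f,f_0)\le L\epsilon_m$. As $w_0$ is bounded and $\sigma'>0$, we have $|\sqrt f-\sqrt{f_0}|\ge c(|z|\wedge1)$. Thus $\|z\|_2\le C\epsilon_m(1+\|z\|_\infty)$. Assumption 4 and (3) give
$$\|z\|_{(m)}\le C\epsilon_m+C\epsilon_mm^{D/2}\|z\|_{(m)} .$$
By (6), the last term can be absorbed into the left side. So $z\in B_m$ if $C_2$ is large.

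It follows that $B_m^c$ is contained in the domain of integration in (5). By Markov's inequality, the second bound fails at resolution $m$ with probability at most $Ce^{-m^D/2}$. The sum of these probabilities over $m\ge m_*$ tends to zero. $\square$

### B.4 Proof of Lemma 4.4

For one sequence, let $l(z)=\sum_{x\in N}\log\lambda_{\sigma(w_0+z)}(x)-\int_S\lambda_{\sigma(w_0+z)}$. With $\mathbf 1$ the constant function on $\mathcal X$, define
$$Q(u,v)=\sum_{x\in N}\frac{\lambda_{uv}(x)}{\lambda_{\mathbf 1}(x)}+\int_S\lambda_{uv}.$$
For $\|z\|_\infty\le1$, we have $c\lambda_{\mathbf 1}\le\lambda_{\sigma(w_0+z)}\le C\lambda_{\mathbf 1}$. Differentiate three times, and use $|\lambda_u|\le\|u\|_\infty\lambda_{\mathbf 1}$ and $\lambda_{|v|}^2\le\lambda_{\mathbf 1}\lambda_{v^2}$. This gives
$$|l'''(z)[u,v,v]|\le C\|u\|_\infty\,Q(v,v). \tag{24}$$
Since $\lambda_0$ is the intensity of $N$,
$$\mathbb E_0l'(0)=0,\qquad\mathbb E_0l''(0)[u,v]=-\langle Ju,v\rangle,\qquad\mathbb E_0Q(v,v)\le C\|v\|_2^2 .$$

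The form $l'(0)$ is integration against a signed measure on $\mathcal X$. The forms $l''(0)$ and $Q$ integrate $u(x)v(y)$ against signed measures on $\mathcal X^2$. All three measures have total variation at most $C(1+|N|)$. By (3), point evaluations have dual norm at most $Cm^{D/2}$ for $\|\cdot\|_{(m)}$. So $l'(0)$ has dual norm at most $Cm^{D/2}(1+|N|)$. Likewise, for the pair of norms $\|\cdot\|_{(m)},\|\cdot\|_{(M)}$, the two bilinear forms have Hilbert–Schmidt norm at most $C(mM)^{D/2}(1+|N|)$.

Variances of independent Hilbert-valued variables add. Let $Q_n$ be the sum of $Q$ over the $n$ sequences. By Chebyshev's inequality, with probability $1-O(1/\log n)$, for all resolutions $m\le M$ and all $u,v$,
$$|\ell'(0)[u]|\le\sqrt n\log n\;m^{D/2}\|u\|_{(m)},$$
$$|\ell''(0)[u,v]+n\langle Ju,v\rangle|\le\sqrt n\log n\;(mM)^{D/2}\|u\|_{(m)}\|v\|_{(M)},$$
$$Q_n(v,v)\le Cn\|v\|_2^2+\sqrt n\log n\;M^D\|v\|_{(M)}^2\le Cn\|v\|_{(M)}^2 .$$

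Let $\|z'\|_{(M)}\le2C_3\epsilon_M$ and $\|u\|_{(m)}\le C_3\epsilon_m$. Then $\|z'\|_\infty\le1$ and $\|u\|_\infty\le Cm^D/\sqrt n$. Taylor's formula, (24) and the last two displays give
$$\big|\ell'(z')[u]-\ell'(0)[u]+n\langle Jz',u\rangle\big|\le Cm^D\,\frac{M^D\log n}{\sqrt n}.$$
Integrate along the segment from $z$ to $z+u$, and use (6):
$$\ell(z+u)-\ell(z)=\ell'(0)[u]-n\langle Jz,u\rangle-\tfrac n2\langle Ju,u\rangle+O(n^{-c}m^D).$$
Taking $z=0$ gives the bound on $\ell(u)$. Subtracting the case $z=0$ gives the other bound. $\square$

### B.5 Proof of Lemma 4.5

**Step 1: bounds in $L_2$.** The operator $J$ is symmetric, and it is bounded by (1). For a lower bound, put $v=\dot\sigma u$ and keep only two kinds of configuration: the empty one, and those with a single point $y$ positioned in the set $S'$ of Appendix B.2. This gives
$$\langle Ju,u\rangle\ge c\|v^S\|_2^2+c\int_{S'}\|v^S+v^U(\cdot-y)\|_2^2\,dy\ge c\|v\|_2^2\ge c\|u\|_2^2,$$
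where the integral includes the sum over the types of $y$. So $J^{-1}$ is bounded on $L_2$.

**Step 2: the decomposition.** Extend $A_r$ by zero when an argument leaves $S$. Expanding $\lambda_{\dot\sigma u}\lambda_{\dot\sigma v}$ into sums over points and over pairs of distinct points gives $J=\chi+\mathcal K$. For $x\in S$ and $y,y'\in U$, the multiplier is
$$\chi(x)=\dot\sigma(x)^2A_0(x),\qquad\chi(y)=\dot\sigma(y)^2\int_SA_1(x,x-y)\,dx .$$
The integral operator $\mathcal K$ has a symmetric kernel, which vanishes on $S\times S$ and is otherwise given by
$$\mathcal K(x,y)=\dot\sigma(x)\dot\sigma(y)A_1(x,x-y),\qquad\mathcal K(y,y')=\dot\sigma(y)\dot\sigma(y')\int_SA_2(x,x-y,x-y')\,dx .$$
The terms $k=0$ in (15) show that $\chi\ge c$. The substitution $(x,y,y')\mapsto(x,x-y,x-y')$ maps walls to walls. By Lemmas A.3 and A.2(i), both $\chi$ and the kernel are piecewise $C^\gamma$.

**Step 3: piecewise regularity.** Let $1\le t<\gamma$. By Lemma A.2(ii), $\mathcal K$ maps piecewise $H^{t-1}$ boundedly into piecewise $H^t$. If $\varphi\in H^t$ and $u=J^{-1}\varphi$, then $\|u\|_2\le C\|\varphi\|_2$ and
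$$u=(\varphi-\mathcal Ku)/\chi. \tag{25}$$
Multiplication by $1/\chi$ is bounded on piecewise Sobolev spaces of order below $\gamma$. Each use of (25) therefore raises the piecewise regularity of $u$ by one, up to $t$. After finitely many steps, $u$ is piecewise $H^t$ on a fixed grid, with norm at most $C\|\varphi\|_{H^t}$.

For lattice panels, every wall of such a grid lies on the lattice. The lemma follows in this case.

**Step 4: whole boxes.** By Lemma A.3, the functions $A_1(x,x-y)$ and $A_2(x,x-y,x-y')$ are continuous at interior points $x,y,y'$, unless $x-y\in\partial S$, $x-y'\in\partial S$ or $\pm(y-y')\in\partial U$. When one variable is fixed, this exceptional set is null in the others. By dominated convergence, $\chi$ is continuous in the interior of each $\mathcal X_j$, and so is $\mathcal Kh$ for bounded $h$.

Thus $\chi$ is Lipschitz on each box. A continuous function that is piecewise $H^1$ belongs to $H^1$, so by density $\mathcal K:L_2\to H^1$ is bounded. By (25), $J^{-1}$ is then bounded on $H^1$.

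Finally, let $1\le t<3/2$. Extension by zero from a box is bounded on $H^{t-1}$, because $t-1<1/2$ (Grisvard, 1985, Section 1.4.4). Applied to the gradient, this shows that a function in $H^1$ that is piecewise $H^t$ belongs to $H^t$, with a corresponding bound on its norm. Together with Step 3, this completes the proof. $\square$

## References

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* 152.

Castillo, I. and Nickl, R. (2013). Nonparametric Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* 41.

Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, Vol. I. Springer.

Donnet, S., Rivoirard, V. and Rousseau, J. (2020). Nonparametric Bayesian estimation for multivariate Hawkes processes. *Ann. Statist.* 48.

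Duverger, M. and Rousseau, J. (2026). The Bernstein–von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

Fang, X. and Bhadra, A. (2023). Posterior concentration for Gaussian process priors under rescaled and hierarchical Matérn and confluent hypergeometric covariance functions. arXiv:2312.07502.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Grisvard, P. (1985). *Elliptic Problems in Nonsmooth Domains*. Pitman.

Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.

Lember, J. and van der Vaart, A. W. (2007). On universal Bayesian adaptation. *Statist. Decisions* 25.

Liu, W., Miscouridou, X. and Sulem, D. (2026). Flexible and scalable Bayesian modelling of spatio-temporal Hawkes processes. arXiv:2603.28556.

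Miscouridou, X. and Sulem, D. (2026). Posterior concentration in spatio-temporal Hawkes processes. arXiv:2601.03719.

Reinhart, A. (2018). A review of self-exciting spatio-temporal point processes and their applications. *Statist. Sci.* 33.

Reynaud-Bouret, P. and Schbath, S. (2010). Adaptive estimation for Hawkes processes; application to genome analysis. *Ann. Statist.* 38.

Sulem, D., Rivoirard, V. and Rousseau, J. (2024). Bayesian estimation of nonlinear Hawkes processes. *Bernoulli* 30.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* 7.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van de Geer, S. and Muro, A. (2014). The additive model with different smoothness for the components. arXiv:1405.6584.

van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* 12.

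Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43.
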